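# Random symplectic circuits become designs at the butterfly time

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of $n$ qubits with Haar random orthogonal gates in the bulk and a Haar random symplectic gate at one end generates the compact symplectic group. The depth at which this brickwork circuit forms a $t$-design was known to lie between order $n$ and order $nt$. In this work, we determine it to leading order for diamond-norm error and all $2\le t=o(n/\log^2 n)$. The distance to the Haar twirl drops from nearly one to nearly zero at depth $(1+o(1))n/v$, where $v\in[5/9,11/18]$ is the butterfly velocity and does not depend on $t$. For fixed $t$, the transition has width of order $\sqrt n$. The same statements hold for orthogonal circuits. They also hold, with $v=3/5$, for unitary circuits queried in parallel with their complex conjugate. The proof rests on an entropy inequality showing that Bell pairs between copies are the only obstruction to fast mixing. As a by-product, the symplectic and orthogonal circuits prepare additive-error state $t$-designs at depth $O(t\log^2(nt/\varepsilon))$. Finally, we prove that their collision probability reaches its Haar value at logarithmic depth, which settles a question left open by García-Martín, Braccia and Cerezo.

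## I. Introduction

A basic question about a random quantum circuit is how deep it must be before it reproduces the first $t$ moments of the Haar measure [2]. For the unitary group and fixed $t$, logarithmic depth suffices even on a line. This was first shown for circuits assembled from blocks [3, 4], and later for the plain brickwork [5, 6].

For the compact symplectic group, the question was raised by García-Martín, Braccia and Cerezo [1]. They found that a local symplectic circuit can be built from real gates, except for those touching one distinguished qubit. They also gave numerical evidence that the resulting brickwork anti-concentrates at logarithmic depth, and left the proof open.

It has since become clear that this group behaves differently from the unitary one. Light-cone arguments exclude orthogonal and symplectic 2-designs of sublinear depth on a line [3, 7, 8], and small constant error requires depth at least $n-1$ [9]. In the other direction, constant spectral gaps give relative-error designs at depth $O(nt+\log(1/\varepsilon))$ for the orthogonal [10] and symplectic [11] groups. These bounds leave open whether each further moment costs another linear amount of depth. They also do not say whether the transition is sharp, or which physical process sets its location.

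In this work, we answer these questions for diamond-norm error. All moments of order $2\le t=o(n/\log^2 n)$ converge at the same depth to leading order, namely when an operator starting at one end of the chain has spread to the other. Further moments cost only an additive $t$ times logarithmic factors.

We begin by analyzing operator spreading through a dual Markov chain with three states per site. We then show that once no two copies of the system share a long run of Bell pairs, a real circuit produces entropy almost as efficiently as a unitary one. This reduces the problem for every $t$ to a question about two copies. The same argument locates the transition of the standard unitary brickwork, queried together with its conjugate, at depth $5n/3$. Lastly, we use the three-state description to prove the anti-concentration observed in Ref. [1].

## II. Preliminaries

Let $n\ge3$, $d=2^n$ and $\mathcal H=(\mathbb C^2)^{\otimes n}$. Bond $x$ joins qubits $x$ and $x+1$. A circuit of depth $L$ has $L$ layers of independent Haar random gates, acting alternately on all odd and all even bonds. Either parity may come first. Two of our layers make one layer of Ref. [1].

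- The *symplectic circuit* uses $\mathbb{SP}(2)$ on bond 1 and $\mathbb O(4)$ elsewhere, as prescribed in Ref. [1]. It lies in $G=\mathbb{SP}(d/2)$, which preserves the form $\Omega=iY\otimes \mathbb 1$.
- The *orthogonal circuit* uses $\mathbb O(4)$ on every bond. It lies in $G=\mathbb{SO}(d)$, and we set $\Omega=\mathbb 1$.

We write $\mathcal T_L$ for the twirl over the circuit and $\mathcal T_H$ for the Haar twirl over a closed group $H$. For the action $U^{\otimes t}$, the design error is

$$
\varepsilon_t(L)=\tfrac12\big\|\mathcal T^{(t)}_L-\mathcal T^{(t)}_G\big\|_\diamond .
$$

This is the best advantage of a test making $t$ parallel queries with arbitrary ancillas. Throughout, $0<\varepsilon\le1/2$ and $\lambda=\log(nt/\varepsilon)$. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences.

Let $|\Phi^+\rangle$ be the standard maximally entangled state. The vector $|\omega\rangle=(\Omega\otimes\mathbb 1)|\Phi^+\rangle$ is a product of $n$ Bell pairs and is fixed by $U\otimes U$ for $U\in G$. The vectors $|P\rangle\!\rangle=(P\otimes\mathbb 1)|\omega\rangle$, with $P$ a Pauli string, form an orthonormal basis on which $U\otimes U$ acts as $P\mapsto UPU^\dagger$.

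Define the sign $\theta(P)=\prod_x\theta_x(P_x)$ by $\Omega P^T\Omega^{-1}=\theta(P)P$. The non-identity Paulis on a bond split into two classes, $\theta=+1$ and $\theta=-1$. Their sizes are 9 and 6 for $\mathbb O(4)$, and 5 and 10 for $\mathbb{SP}(2)$. The classes span inequivalent irreducible representations of the gate group.

By Schur's lemma, the two-copy twirl therefore induces a Markov chain $P_0,P_1,\dots$ on strings. Each gate fixes the identity and resamples any other two-qubit Pauli uniformly within its class.

We call an interval $B$ *empty* if the string is the identity on it. Let $\Pi_B$ project two copies onto the Bell pairs of $|\omega\rangle$ in $B$. Then

$$
\mathcal T_L^{(2)\dagger}[\Pi_B]=\sum_P p_L(P,B)\,|P\rangle\!\rangle\langle\!\langle P| ,\tag{1}
$$

where $p_L(P,B)$ is the probability that $B$ is empty at time $L$, given $P_0=P$.

## III. Operator spreading in symplectic circuits

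The quantity $p_L(P,B)$ is the out-of-time-order correlator of $P$ with a uniformly random Pauli on $B$, averaged over the circuit. For unitary gates it is governed by a biased random walk [12, 13]. For orthogonal gates [14] the front has internal structure, and Tan and Brouwer [15] obtain its drift and diffusion by truncating a hierarchy of equations. We need rigorous tail bounds that are uniform in the initial string. These are proved in Appendix A.

**Proposition 1.** *There are constants $v\in[5/9,11/18]$ and $\kappa>0$ such that the following hold for both circuits. Let $P\ne\mathbb 1$, let $B$ be an interval, and let $\sqrt n\le\Delta\le n$.*

*(a) If $P$ is nontrivial within distance $k$ of $B$ and $L\ge10(k+1)$, then $p_L(P,B)\le Ce^{-c|B|}+Ce^{-cL}$.*

*(b) If at most $r$ qubits lie on each side of $B$ and $L\ge r/v+C\Delta$, then $p_L(P,B)\le Ce^{-c|B|}+Ce^{-c\Delta^2/n}$.*

*(c) If $\Delta$ is an integer and $vL\le n-5\Delta$, then $p_L(Z_n,[1,2\Delta])\ge1-Ce^{-c\Delta^2/n}$.*

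*(d) For fixed $y\in\mathbb R$ and $L=\lfloor n/v+y\sqrt n\rfloor$, we have $p_L(Z_n,[1,\lceil n^{1/4}\rceil])\ge\Pr[\mathcal N>y/\kappa]-o(1)$, where $\mathcal N$ is a standard Gaussian.*

Parts (b) and (c) identify $v$ as the butterfly velocity. It is given by the renewal formula in Eq. (A3).

## IV. Bell pairs are the only obstruction to mixing

We now turn to many copies. It is convenient to let $U$ act on $\mathcal F=\bigoplus_{k=0}^t\mathcal H^{\otimes k}$. For a pair $a=\{i,j\}$ of copies, let $\Pi_{a,B}$ act as $\Pi_B$ on that pair, and as zero on summands not containing it. The next result is proved in Appendix B.

**Proposition 2.** *There is an absolute constant $K$ with the following property, for both circuits. Let $\rho$ be a state on $\mathcal F\otimes\mathcal R$ with $\dim\mathcal R\le\dim\mathcal F$, and let $\xi\ge K\lambda$ be an integer. Suppose that*

$$
\operatorname{Tr}\big[\Pi_{a,B}\,\mathcal T_L[\rho]\big]\le e^{-K\lambda}\tag{2}
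$$

*for every pair $a$, every interval with $|B|\ge\xi$, and every $L\ge L_1$. Then $\frac12\|\mathcal T_L[\rho]-\mathcal T_G[\rho]\|_1\le\varepsilon$ for all $L\ge L_1+Ct\xi\lambda$.*

The hypothesis concerns two copies at a time, whereas the conclusion concerns all copies and the reference system.

Our proof combines the unitary gluing lemma [3] with the entropy comparison of Ref. [16], a combination that LaRacuente used for unitary circuits [6]. Gluing fails for the orthogonal and symplectic groups [7, 8]. However, Eq. (2) forces a real twirl on a block to raise the entropy by almost as much as a unitary twirl would. We can thus glue in a larger group that the circuit never samples. A related comparison of twirls, for inputs with positive partial transpose, appears in Ref. [8].

If the input is $|\psi\rangle^{\otimes t}$, any two copies remain separable. The left side of Eq. (2) is then at most $2^{-|B|}$ at all times. Taking $\xi=\lceil2K\lambda\rceil$ gives a first consequence.

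**Corollary 1.** *For both circuits, every pure state $\psi$ and every $L\ge Ct\log^2(nt/\varepsilon)$, the state $\mathbb E\,(U\psi U^\dagger)^{\otimes t}$ is within trace distance $\varepsilon$ of its Haar average over $G$.*

In the symplectic case, this average is that of a Haar random complex state [20]. Shallow state designs over these groups were previously obtained from two-layer block circuits [8]. Corollary 1 needs no change to the brickwork.

## V. Cutoff at the butterfly time

We can now state our main result, proved in Appendix C.

**Theorem 1.** *For the symplectic and orthogonal circuits, all $n\ge3$ and all $t\ge2$:*

*(i) $\varepsilon_t(L)\le\varepsilon$ whenever*

$$
L\ge\frac nv+C\sqrt{n\log(t/\varepsilon)}+Ct\log^2(nt/\varepsilon).
$$

*(ii) $\varepsilon_t(L)\ge1-\varepsilon$ whenever $L\le n/v-C\sqrt{n\log(1/\varepsilon)}$.*

*(iii) For fixed $y\in\mathbb R$, $\ \liminf_{n\to\infty}\varepsilon_t(\lfloor n/v+y\sqrt n\rfloor)\ge\Pr[\mathcal N>y/\kappa]$.*

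Let us discuss what this implies. For $t=o(n/\log^2n)$ and any fixed error, the design depth is $(1+o(1))n/v$, with $18/11\le1/v\le9/5$. For fixed $t$ it is $n/v+O(\sqrt n)$, and part (iii) rules out a narrower window.

The range of $t$ is also optimal up to logarithms for the symplectic circuit, by a counting argument of the kind used in Ref. [2]. The state $\mathcal T_L[\psi^{\otimes t}]$ has rank at most $(t+1)^{16nL}$. Its Haar average is maximally mixed on a space of dimension at least $(d/t)^t$. Hence, for $t\le\sqrt d$, error $1/2$ requires $L\ge ct/\log t$.

For unitary circuits, an invariant Bell state appears once the conjugate $\bar U$ can be queried. Such mixed twirls underlie the theory of strong designs [17]. As we show in Appendix D, our proof covers them too.

**Theorem 2.** *Consider the brickwork circuit with Haar random $\mathbb U(4)$ gates, acting as $U^{\otimes t_1}\otimes\bar U^{\otimes t_2}$ with $t_1,t_2\ge1$ and $t=t_1+t_2$. Half the diamond distance between its twirl and the Haar twirl over $\mathbb U(d)$ satisfies (i)–(iii), with $v=3/5$ and some $\kappa>0$.*

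## VI. Anti-concentration at logarithmic depth

Finally, consider the collision probability

$$
z_L=\mathbb E\sum_x|\langle x|U|0^n\rangle|^4 .
$$

Its Haar value is $z_H=2/(d+1)$ in the symplectic case and $z_H=3/(d+2)$ in the orthogonal case. These values are exponentially small, so Corollary 1 does not control $z_L$ at logarithmic depth. In Appendix E we prove the criterion that was tested numerically in Ref. [1].

**Theorem 3.** *For both circuits, $|z_L-z_H|\le\varepsilon/d$ whenever $L\ge C\log(n/\varepsilon)$.*

The analogous statement was known for the unitary brickwork [18], and for orthogonal and symplectic block circuits [8]. We use a domain-wall expansion, as in Ref. [18]. The new difficulties are that the walls can branch and that the symplectic gate gives them negative weights.

## VII. Conclusions

We have shown that one-dimensional symplectic and orthogonal brickwork circuits become diamond-norm designs when the butterfly front crosses the chain, for all orders $2\le t=o(n/\log^2n)$. Their output states randomize much earlier.

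Several questions remain open. Our design results concern parallel queries and additive error, and do not cover adaptive queries or relative error. We have bounded $v$ but not found it in closed form. We also expect, but have not proved, that the limiting profile for fixed $t$ is $1-\Pr[\mathcal N\le y/\kappa]^{\lfloor t/2\rfloor}$, corresponding to independent fronts on disjoint pairs of copies.

## References

[1] D. García-Martín, P. Braccia, M. Cerezo, Architectures and random properties of symplectic quantum circuits, arXiv:2405.10264.

[2] F. Brandão, A. Harrow, M. Horodecki, Commun. Math. Phys. **346**, 397 (2016).

[3] T. Schuster, J. Haferkamp, H.-Y. Huang, Random unitaries in extremely low depth, Science **389**, 92 (2025).

[4] N. LaRacuente, F. Leditzky, arXiv:2407.07876.

[5] Li, Unstructured random circuits form unitary designs quickly, arXiv:2612.28380.

[6] N. LaRacuente, Relative entropy decay composition for sequential quantum dynamics and approximate unitary designs, arXiv:2510.08537.

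[7] M. West, D. García-Martín, N. Diaz, M. Cerezo, M. Larocca, No-go theorems for sublinear-depth group designs, arXiv:2506.16005.

[8] L. Grevink et al., Will it glue? On short-depth designs beyond the unitary group, arXiv:2506.23925.

[9] M. West, M. Cerezo, M. Larocca, Ambient unitaries don't enable shallow group designs, arXiv:2608.13528.

[10] T. Baer, J. Haah, Random unitary circuits with constant spectral gap, arXiv:2607.20919.

[11] R. Chang, M. Krumtünger, M. Larocca, M. West, Classical shadows over symmetric spaces, arXiv:2605.05518.

[12] A. Nahum, S. Vijay, J. Haah, Phys. Rev. X **8**, 021014 (2018).

[13] C. von Keyserlingk, T. Rakovszky, F. Pollmann, S. Sondhi, Phys. Rev. X **8**, 021013 (2018).

[14] N. Hunter-Jones, Operator growth in random quantum circuits with symmetry, arXiv:1812.08219.

[15] Z. Tan, P. Brouwer, arXiv:2606.03956.

[16] L. Gao, M. Junge, N. LaRacuente, H. Li, Complete positivity order and relative entropy decay, arXiv:2209.11684.

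[17] T. Schuster et al., Strong random unitaries and fast scrambling, arXiv:2509.26310.

[18] A. Dalzell, N. Hunter-Jones, F. Brandão, PRX Quantum **3**, 010333 (2022).

[19] P. Braccia, P. Bermejo, L. Cincio, M. Cerezo, arXiv:2403.01706.

[20] M. West, A. Mele, M. Larocca, M. Cerezo, arXiv:2409.16500.

[21] R. Goodman, N. Wallach, *Symmetry, Representations, and Invariants* (Springer, 2009), Ch. 10.

[22] M. Fannes, B. Nachtergaele, R. Werner, Commun. Math. Phys. **144**, 443 (1992).

[23] G. Benkart et al., J. Algebra **166**, 529 (1994).

## Appendix A: Proof of Proposition 1

Here we bound the probability that an interval is empty. We write $I^{+k}$ for the set of qubits within distance $k$ of $I$.

### 1. A rough bound

Let $s_I(P)$ be the indicator that $I$ is empty. A gate with zero or two qubits in $I$ leaves this function unchanged. In each of the four classes of Sec. II, at most a fraction $2/5$ of the Paulis are trivial on a prescribed qubit. So averaging $s_I$ over a gate with exactly one qubit in $I$ gives a function bounded by

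$$
\tfrac35\,s_{I\cup\text{bond}}+\tfrac25\,s_{I\setminus\text{bond}} .
$$

Reading the layers backwards, we get $p_L(P,B)\le\mathbb E\,s_{I_L}(P)$ with $I_0=B$. While the interval is nonempty, its endpoints perform independent walks that step outwards with probability $3/5$. They move in every layer except possibly the first, and they stop at the ends of the chain.

The probability that either walk ever retreats by $|B|/3$ is at most $Ce^{-c|B|}$. By Hoeffding's inequality, the probability that either has neither advanced by $k$ nor stopped at time $L\ge10(k+1)$ is at most $Ce^{-cL}$. Otherwise $I_L\supseteq B^{+k}$ and $s_{I_L}(P)=0$. This proves (a).

### 2. The dual chain

Consider three functions of the Pauli on site $x$:

$$
\mathsf e=1,\qquad\mathsf s=\mathbf 1[P_x=\mathbb 1],\qquad\mathsf b=\theta_x(P_x).
$$

They represent the three Brauer diagrams on two copies, whose span is also used in Refs. [1, 19]. A configuration $\sigma\in\{\mathsf e,\mathsf s,\mathsf b\}^n$ defines a product function $F_\sigma$ with $|F_\sigma|\le1$. A *wall* is a bond whose two symbols differ.

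We list a class function on a bond by its values on the identity, the class $\theta=+1$ and the class $\theta=-1$. Then $\mathsf{ee}=(1,1,1)$, $\mathsf{ss}=(1,0,0)$ and $\mathsf{bb}=(1,1,-1)$, and these are fixed by both kinds of gate.

The $\mathbb O(4)$ averages of $\mathsf{se}$, $\mathsf{sb}$ and $\mathsf{eb}$ are $(1,\frac29,\frac16)$, $(1,\frac29,-\frac16)$ and $(1,\frac79,0)$. Hence, for either order of the inputs,

$$
\begin{aligned}
\mathsf{se}&\mapsto\tfrac{28}{36}\,\mathsf{ss}+\tfrac7{36}\,\mathsf{ee}+\tfrac1{36}\,\mathsf{bb},\\
\mathsf{sb}&\mapsto\tfrac{28}{36}\,\mathsf{ss}+\tfrac1{36}\,\mathsf{ee}+\tfrac7{36}\,\mathsf{bb},\\
\mathsf{eb}&\mapsto\tfrac{8}{36}\,\mathsf{ss}+\tfrac{14}{36}\,\mathsf{ee}+\tfrac{14}{36}\,\mathsf{bb}.
\end{aligned}\tag{A1}
$$

These are transition probabilities. Reading the layers backwards thus defines a Markov chain $\sigma_j$, which we stop if a wall appears on bond 1. A stopped term is an average of a function bounded by one, so

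$$
\Big|\mathbb E F_{\sigma_0}(P_m)-\mathbb E\big[F_{\sigma_m}(P_0);\ \text{not stopped}\big]\Big|\le\Pr[\text{stopped}].\tag{A2}
$$

### 3. Regeneration of the front

Run Eq. (A1) on $\mathbb Z$ from a *step*, meaning $\mathsf s$ on the left and $\mathsf e$ on the right. After any layer, all walls lie on bonds of the next layer. Let $N$ count the sites to the left of the last wall whose symbol is not $\mathsf s$. Then $N=0$ exactly at steps.

Suppose $N>0$, so that there are at least two walls. We bound the factors that the independent gates contribute to $\mathbb E\,2^N$ in one layer.

- A wall other than the last that involves $\mathsf s$ contributes $\frac79\cdot\frac12+\frac29\cdot2=\frac56$. The first wall is of this kind.
- Any other wall before the last contributes at most 1.
- The last wall contributes $\frac{35}{36}+\frac1{36}\cdot4=\frac{13}{12}$ if it is $\mathsf{se}$, and $\frac{22}{36}\cdot\frac12+\frac{14}{36}\cdot2=\frac{13}{12}$ if it is $\mathsf{be}$.

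If further sites merge into the right-hand region of $\mathsf e$'s, then $N$ only decreases. So $2^N$ contracts in expectation by $65/72$ as long as $N>0$. One layer applied to a step gives $N\le2$. The return time $\tau$ to a step therefore has an exponential tail.

Let $X$ be the displacement at that return. Successive excursions are independent and identically distributed, and during one of them no wall moves farther than $\tau$. We define

$$
v=\frac{\mathbb EX}{\mathbb E\tau},\qquad\kappa^2=\frac{\operatorname{Var}(X-v\tau)}{v^3\,\mathbb E\tau}.\tag{A3}
$$

Both outcomes $(\tau,X)=(1,\pm1)$ are possible, so $\kappa>0$.

The first wall advances by at least one with probability $7/9$, and otherwise retreats by one. The last wall advances by one with probability at most $29/36$, and otherwise retreats by at least one. This gives $5/9\le v\le11/18$.

Now apply Bernstein's maximal inequality to the partial sums of $X-v\tau$, and a union bound to the lengths of the first $2n$ excursions. For $\sqrt n\le\Delta\le n$ we obtain

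$$
\Pr[\text{at some time }j\le2n\text{ a wall is farther than }\Delta\text{ from }vj]\le Ce^{-c\Delta^2/n}.\tag{A4}
$$

An idle first layer only changes the constants.

### 4. Proof of (b)–(d)

For (b), we may take $\Delta$ to be an integer. Say that $I\Rightarrow J$ in time $m$ if $p_m(P,I)$ obeys the bound in (b) for either parity and all $P$ that are nontrivial on $J$. By the Markov property, a bounded number of such statements can be composed, and their times add. Part (a) gives $B\Rightarrow B^{+5\Delta}$ in time $O(\Delta)$.

Let $I$ be a proper subinterval of the chain with $|I|\ge5\Delta$. Count the qubits on each side of $I$, and let $k$ be the smallest nonzero count. We claim that $I\Rightarrow I^{+k}$ in time at most $k/v+O(\Delta)$.

If $k\le5\Delta$, this follows from (a). Otherwise, start the dual chain with $\mathsf s$ on $I$ and $\mathsf e$ elsewhere, and run it for $\lfloor(k-3\Delta)/v\rfloor\le2n$ layers. Couple its one or two fronts to independent copies of the process on $\mathbb Z$.

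Outside the event in Eq. (A4), all outward displacements stay in $[-\Delta,k-2\Delta]$. The fronts then neither meet nor reach the first or last bond. The final configuration is $\mathsf s$ on $I^{+(k-5\Delta)}$, so Eq. (A2) gives $I\Rightarrow I^{+(k-5\Delta)}$. Part (a) covers the remaining distance, which proves the claim.

At most two uses of the claim reach the whole chain, and their values of $k$ sum to at most $r$. Extra layers at the start keep the string different from the identity. This proves (b).

For (c) and (d), start with $\mathsf s$ on the given interval and $\mathsf e$ elsewhere. Note that $F_\sigma(Z_n)\ge0$ for all $\sigma$, with value 1 if $\sigma(n)=\mathsf e$. By Eq. (A2), it suffices to show that a wall reaches bond 1 with small probability, and to bound from below the probability that none reaches bond $n-1$. In case (c), both follow from Eq. (A4).

In case (d), with probability $1-o(1)$ the first wall never retreats by more than $\log^2n$, and no excursion lasts longer than $\log^2n$. Then bond 1 is not reached, and the largest displacement up to time $L$ is within $O(\log^2n)$ of the final one. By the central limit theorem for renewal-reward processes, the final displacement minus $vL$, divided by $\sqrt n$, converges in law to $v\kappa\mathcal N$. Since $vL=n+vy\sqrt n+O(1)$, bond $n-1$ is avoided with probability tending to $\Pr[\mathcal N>y/\kappa]$. ∎

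## Appendix B: Proof of Proposition 2

Here we show that Eq. (2) implies fast mixing. For channels, we write $\Psi\approx_\delta\Psi'$ if $(1-\delta)\Psi'\preceq\Psi\preceq(1+\delta)\Psi'$ in the completely positive order. We use three known results.

**Spectral gap** [10, Theorems 4.18 and 4.19]. Take the orthogonal or unitary brickwork and any finite-dimensional unitary representation of $\mathbb{SO}(d)$ or $\mathbb{SU}(d)$, respectively. Let $M_{\rm odd}$, $M_{\rm even}$ and $M_G$ project onto the vectors invariant under each layer and under the whole group. Then $\|M_{\rm even}M_{\rm odd}-M_G\|\le1-c$.

**Gluing** ([3], in the form of [6, Eq. (8)]). Suppose two sets of qubits overlap in $w$ qubits, with $2^w>24k^2$. The product of their $k$-fold unitary twirls is $\approx_\delta$ the unitary twirl on their union, with $\delta=2k^2/2^w$.

**Entropy comparison** [16, Lemma 2.3]. If $\Psi\mathcal T_H=\mathcal T_H\Psi=\mathcal T_H$ and $\Psi\approx_{1/24}\mathcal T_H$, then $D(\rho\|\Psi[\rho])\ge\frac12D(\rho\|\mathcal T_H[\rho])$.

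### 1. Mixing at depth of order $nt$

The symplectic case of the next lemma is essentially the bound of Ref. [11]. We give a short derivation for the gate set used here.

**Lemma 1.** *For both circuits acting on $\mathcal F$, we have $\mathcal T_L\approx_\delta\mathcal T_G$ once $L\ge C(nt+\log(1/\delta))$. The same holds on any representation with the same irreducible constituents.*

*Proof.* For two projectors, a constant gap is equivalent to the inequality $\|\phi-M_G\phi\|\le C\alpha$ for all $\phi$, where

$$
\alpha=\|\phi-M_{\rm odd}\phi\|+\|\phi-M_{\rm even}\phi\| .
$$

We prove this inequality for the symplectic circuit. Each gate on bond 1 moves $\phi$ by at most $2\alpha$. By the orthogonal gap, each element of $H=\mathbb 1\otimes\mathbb{SO}(d/2)$ moves it by at most $C\alpha$. It thus suffices to write every element of $G$ as a product of boundedly many such elements, and then average over $G$.

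The Cartan decompositions for $\mathbb{SP}(d/2)/\mathbb U(d/2)$ and $\mathbb U(d/2)/\mathbb{SO}(d/2)$ reduce this task to the elements $e^{iX\otimes\Lambda}$ and $e^{iZ\otimes\Lambda}$, with $\Lambda$ real and diagonal. These two are conjugate by a gate. The scalar part of $\Lambda$ also gives a gate.

Write the traceless part as $\sum_jp_j(E_{jj}-E_{j+1,j+1})$, and separate odd from even $j$. Each half has a spectrum symmetric about zero, so it is conjugate under $\mathbb{SO}(d/2)$ to $Z\otimes\Lambda'$ with $\Lambda'$ diagonal. The gate $i(Z\otimes Z+\mathbb 1\otimes Y)/\sqrt2\in\mathbb{SP}(2)$ conjugates $e^{iZ\otimes Z\otimes\Lambda'}$ to $e^{i\mathbb 1\otimes Y\otimes\Lambda'}\in H$. This establishes the gap.

We convert it to relative error as in Ref. [2]. Let $N=\dim\mathcal F\le2d^t$. The Choi operator of $\mathcal T_L$ is supported within that of $\mathcal T_G$, whose nonzero eigenvalues are at least $1/N$. Their difference has Hilbert–Schmidt norm at most $N(1-c)^{\lfloor L/2\rfloor}$. Hence the relative error is at most $N^2(1-c)^{\lfloor L/2\rfloor}$. The last assertion follows by adding a reference system and restricting to an invariant subspace. ∎

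### 2. Blocks without Bell pairs

For an interval $B$, let $d_B=2^{|B|}$ and let $\mathbb U_B$ be the unitary group on $B$. Let $G_B$ be the symplectic group on $B$ if $B$ contains the symplectic gate, and $\mathbb{SO}(d_B)$ otherwise. Let $\Theta_B$ project onto the common kernel of the $\Pi_{a,B}$, that is, onto the tensors that are *traceless* on $B$.

**Lemma 2.** *Suppose $d_B\ge4t$. Then:*

*(a) $\mathbb 1-\Theta_B\le2\sum_a\Pi_{a,B}$.*

*(b) $\|\Theta_B-\prod_a(\mathbb 1-\Pi_{a,B})\|\le4t^2/d_B$, for any order of the factors.*

*(c) If a state $\rho$ is supported on the range of $\Theta_B$, then $\|\mathcal T_{G_B}[\rho]-\mathcal T_{\mathbb U_B}[\rho]\|_1\le8t^2/d_B^2$.*

*Proof.* We drop the index $B$ from the projectors. Those of disjoint pairs commute. For distinct overlapping pairs, $\|\Pi_a\Pi_{a'}\|\le1/d_B$, and so [22]

$$
\Pi_a\Pi_{a'}+\Pi_{a'}\Pi_a\ge-(\Pi_a+\Pi_{a'})/d_B .
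$$

Each pair overlaps fewer than $2t$ others. Thus $W=\sum_a\Pi_a$ satisfies $W^2\ge W/2$, which gives (a).

Let $V$ be the product in (b), and note that $\Theta V=\Theta$. Commuting $\Pi_a$ up to its own factor gives $\|\Pi_aV\|\le4t/d_B$. Part (a) then bounds the norm of $V-\Theta=(\mathbb 1-\Theta)V$ by $4t^2/d_B$.

For (c), decompose the space under $\mathbb U_B$ as $\bigoplus_\mu V_\mu\otimes\mathcal M_\mu$, over partitions with $|\mu|\le t$. By Weyl's theorem [21], the traceless part is $\bigoplus_\mu V_{[\mu]}\otimes\mathcal M_\mu$. Since $d_B>2t$, the subspaces $V_{[\mu]}\subseteq V_\mu$ are irreducible and pairwise inequivalent under $G_B$.

Both twirls therefore dephase $\mu$ and keep the same operator on $\mathcal M_\mu$. One outputs the maximally mixed state on $V_{[\mu]}$, and the other outputs that on $V_\mu$. Their distance is exactly $2\operatorname{Tr}[(\mathbb 1-\Theta)\mathcal T_{\mathbb U_B}[\rho]]$.

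On any pair of copies of $B$, a unitarily invariant state is a mixture of the normalized symmetric and antisymmetric projectors. Its overlap with $\Pi_a$ is at most $2/(d_B(d_B-1))\le4/d_B^2$. Applying (a) finishes the proof. ∎

### 3. Entropy production

For a closed group $H$, define

$$
A_H(\rho)=D(\rho\|\mathcal T_H[\rho])=S(\mathcal T_H[\rho])-S(\rho).
$$

This quantity increases with $H$. The chain rule and data processing give $D(\rho\|\mathcal T_H[\rho'])\le A_H(\rho)+D(\rho\|\rho')$. Iterating, and using the entropy comparison, we find for subgroups $H_i\subseteq H$ that

$$
\mathcal T_{H_m}\cdots\mathcal T_{H_1}\approx_{1/24}\mathcal T_H\quad\Longrightarrow\quad A_H\le2\sum_iA_{H_i}.\tag{B1}
$$

If $n<3\xi$, Proposition 2 follows from Lemma 1. Otherwise, cut the chain into at least three patches $B_1,B_2,\dots$ with lengths between $\xi$ and $2\xi$. Form two families of disjoint blocks, $\{B_1B_2,B_3B_4,\dots\}$ and $\{B_2B_3,B_4B_5,\dots\}$. For $j=1,2$, let $G_j$ and $\mathbb U_j$ be the products of $G_B$ and $\mathbb U_B$ over the blocks of family $j$. We make three comparisons.

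*From the whole chain to unitary blocks.* Gluing from left to right gives $\mathcal T_{\mathbb U_2}\mathcal T_{\mathbb U_1}\approx_{1/24}\mathcal T_{\mathbb U(d)}$ on each summand of $\mathcal F$, if $K$ is large. Both sides remove all coherences between summands. By Eq. (B1),

$$
A_G\le A_{\mathbb U(d)}\le2(A_{\mathbb U_1}+A_{\mathbb U_2}).\tag{B2}
$$

*From unitary blocks to real blocks.* Let $\rho_L=\mathcal T_L[\rho]$ with $L\ge L_1$, and let $\beta=e^{-K\lambda}$. Every block has $d_B\ge1/\beta$. By Lemma 2(a) and gentle measurement, $\|\rho_L-\Theta_B\rho_L\Theta_B\|_1\le2t\sqrt\beta$. Lemma 2(c) then gives

$$
\|(\mathcal T_{\mathbb U_B}-\mathcal T_{G_B})[\rho_L]\|_1\le12t^2\sqrt\beta .
$$

Twirls on disjoint blocks commute and contract the trace norm. Telescoping over the blocks yields $\|(\mathcal T_{\mathbb U_j}-\mathcal T_{G_j})[\rho_L]\|_1\le12nt^2\sqrt\beta$. Since $\log\dim(\mathcal F\otimes\mathcal R)\le2nt$, Fannes' inequality gives, for large $K$,

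$$
A_{\mathbb U_j}(\rho_L)-A_{G_j}(\rho_L)\le Cn^2t^2\beta^{1/4}\le\varepsilon^2/4.\tag{B3}
$$

*From real blocks to single layers.* Delete all gates that do not lie inside a block of family $j$. Apply Lemma 1 to each block with $\delta=1/(100n)$. It shows that $m=O(t\xi)$ layers of the remaining circuit are $\approx_{1/24}\mathcal T_{G_j}$. Each such layer is a twirl over a subgroup of a full layer. By Eq. (B1),

$$
A_{G_j}\le2m\,(A_{\rm odd}+A_{\rm even}).\tag{B4}
$$

Now put $a_L=A_G(\rho_L)=S(\mathcal T_G[\rho])-S(\rho_L)$. For $L\ge1$, the state $\rho_L$ is invariant under the layer just applied. So one term on the right of Eq. (B4) vanishes, and the other equals $a_L-a_{L+1}$. Combining Eqs. (B2)–(B4), for $L\ge\max(L_1,1)$,

$$
a_L\le8m\,(a_L-a_{L+1})+\varepsilon^2 .
$$

Thus $a_{L+1}-\varepsilon^2\le(1-\frac1{8m})(a_L-\varepsilon^2)$. As $a_L\le2nt$, a further $O(m\lambda)$ layers give $a_L\le2\varepsilon^2$. Pinsker's inequality completes the proof. ∎

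## Appendix C: Proof of Theorem 1

### 1. Upper bound

Let $\xi=\lceil K'\lambda\rceil$, $w=\lceil\sqrt n\rceil+\xi$ and $\Delta_0=K'\sqrt{n\log(t/\varepsilon)}$, where $K'$ is a large constant. If $n\le C\lambda$, then (i) follows from Lemma 1. We may therefore assume $w\le n$ and $\Delta_0\le n/2$.

*Reduction to traceless inputs.* The orthogonal complement of the traceless tensors in $\mathcal H^{\otimes t}$ is spanned by $G$-equivariant copies of $\mathcal H^{\otimes(t-2)}$. By induction, $\mathcal H^{\otimes t}$ embeds equivariantly and isometrically into a multiple of the traceless subspace of $\mathcal F$. Both twirls respect this embedding.

It thus suffices to treat a pure state $\rho$ on $\mathcal F\otimes\mathcal R$ that is traceless on the whole chain. By the Schmidt decomposition, we can take $\dim\mathcal R\le\dim\mathcal F$. No pair of copies then has weight on $|\mathbb 1\rangle\!\rangle$.

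*Spreading.* Cut the chain into intervals with lengths between $w$ and $2w$. Let $Q_a=\mathbb 1-\prod_B(\mathbb 1-\Pi_{a,B})$, where the product runs over these intervals. Let $C_1\ge2$ be the constant in the depth condition of Proposition 1(b), and put $L_0=\lceil n/v+C_1\Delta_0\rceil$.

Suppose $j$ intervals separate $B$ from the nearer end of the chain. Then Proposition 1(b) applies at time $L_0$ with $r=n-jw$ and $\Delta=\Delta_0+j\sqrt n/C_1\le n$. Each value of $j$ occurs at most twice. Summing over $j$ and using Eq. (1), we get

$$
\operatorname{Tr}[Q_a\rho_{L_0}]\le q:=Ce^{-c\Delta_0^2/n}+Cne^{-cw}.
$$

*Projection.* Let $\Theta=\prod_B\Theta_B$. Operators on different intervals commute, so Lemma 2(b) gives

$$
\Big\|\Theta-\prod_a(\mathbb 1-Q_a)\Big\|\le4nt^22^{-w}.
$$

For a purification $\phi$ of $\rho_{L_0}$, telescoping this product yields

$$
\|\phi-\Theta\phi\|\le t^2\sqrt q+4nt^22^{-w}\le\varepsilon/4,
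$$

if $K'$ is large. Hence $\rho_{L_0}$ is within trace distance $\varepsilon/4$ of a state $\rho'$ supported on the range of $\Theta$.

*Mixing.* In $\rho'$, every pair of copies is supported on strings that are nontrivial on each interval of the partition. By Eq. (1) and Proposition 1(a), the state $\rho'$ satisfies the hypothesis of Proposition 2, with $L_1=10(2w+1)$ and error $\varepsilon/2$.

After $O(w+t\xi\lambda)$ more layers, it is therefore within $\varepsilon/2$ of $\mathcal T_G[\rho']$. That state is within $\varepsilon/4$ of $\mathcal T_G[\rho_{L_0}]=\mathcal T_G[\rho]$. The total error is at most $\varepsilon$, and the total depth is $n/v+O(\Delta_0+t\lambda^2)$. This proves (i).

### 2. Lower bounds

Discarding copies shows that $\varepsilon_t\ge\varepsilon_2$. Prepare $|Z_n\rangle\!\rangle$, apply $U\otimes U$, and measure $\Pi_B$. For the circuit, this test accepts with probability $p_L(Z_n,B)$.

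Under the Haar measure, the output is uniform over the non-identity strings with a fixed value of $\theta$. There are at least $d^2/4$ of these, so the test accepts with probability at most $4^{1-|B|}$. Therefore

$$
\varepsilon_t(L)\ge p_L(Z_n,B)-4^{1-|B|}.
$$

Proposition 1(c), with $\Delta=\lceil C\sqrt{n\log(1/\varepsilon)}\rceil$, gives (ii). Proposition 1(d) gives (iii). ∎

## Appendix D: Proof of Theorem 2

We describe the changes needed for unitary circuits. The space is now

$$
\mathcal F=\bigoplus_{j=0}^{\min(t_1,t_2)}\mathcal H^{\otimes(t_1-j)}\otimes\bar{\mathcal H}^{\otimes(t_2-j)} .
$$

A pair consists of one copy of each kind, and $|\omega\rangle=|\Phi^+\rangle$.

*Proposition 1.* The 15 non-identity Paulis on a bond form a single class. Equation (A1) becomes $\mathsf{se}\mapsto\frac45\mathsf{ss}+\frac15\mathsf{ee}$, and $\mathsf b$ never occurs. The front is the random walk of Refs. [12, 13], with $\tau=1$ and $v=3/5$.

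*Lemma 1.* We use the unitary gap of Ref. [10]. Global phases act on $\mathcal F$ as scalars, so the twirls over $\mathbb U(d)$ and $\mathbb{SU}(d)$ agree.

*Lemma 2.* The block group is $G_B=\mathbb U(d_B)$. The larger group $\mathbb U_B$ is replaced by $\mathbb U(d_B)\times\mathbb U(d_B)$, whose factors act independently on the two kinds of copies. Parts (a) and (b) are unchanged.

For (c), the irreducible representations of the larger group are $V_\mu\otimes\bar V_\nu$. When $d_B\ge t$, their traceless parts are irreducible and pairwise inequivalent under $G_B$ [23]. An invariant state of the larger group has overlap at most $d_B^{-2}$ with each $\Pi_{a,B}$. The same bound follows.

*Equation (B2).* We replace $\mathbb U(d)$ by $\mathbb U(d)\times\mathbb U(d)$ and glue in each factor separately.

The rest of Appendices B and C applies unchanged, with the Haar output in the lower bound now uniform over all non-identity strings. ∎

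## Appendix E: Proof of Theorem 3

### 1. Expansion in histories

We identify a function $f$ of Pauli strings with the operator $\sum_Pf(P)|P\rangle\!\rangle\langle\!\langle P|$. We use the symbols $\mathsf e$, $\mathsf b$ and $\tilde{\mathsf s}=2\mathsf s$, each of which has expectation of modulus at most one in $|00\rangle$.

The collision observable is $\bigotimes_x(\mathbb 1+Z\otimes Z)/2$. For $L\ge2$, we may twirl each factor over $\mathbb O(2)$, or over $\mathbb{SP}(1)$ on the distinguished qubit. This gives $(\mathsf e+\mathsf b+\tilde{\mathsf s})/4$ and $(\mathsf e-\mathsf b)/3$, respectively.

Let $\alpha,\beta,\gamma$ be the three symbols in any order. In this normalization, Eq. (A1) reads

$$
\alpha\beta\mapsto\tfrac7{18}\,\alpha\alpha+\tfrac7{18}\,\beta\beta+\tfrac1{18}\,\gamma\gamma .\tag{E1}
$$

The $\mathbb{SP}(2)$ averages, listed as in Appendix A, are

$$
\mathsf{eb},\mathsf{be}\mapsto(1,-\tfrac15,\pm\tfrac45),\qquad
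\mathsf e\tilde{\mathsf s},\mathsf b\tilde{\mathsf s}\mapsto(2,0,\pm\tfrac35),\qquad
\tilde{\mathsf s}\mathsf e,\tilde{\mathsf s}\mathsf b\mapsto(2,\tfrac45,\pm\tfrac15).
$$

In all six cases, the coefficients of $\alpha\alpha,\beta\beta,\gamma\gamma$ have moduli $\frac3{10},\frac12,\frac3{10}$.

Give a history $\sigma_0,\dots,\sigma_L$ a *weight* equal to $2^{-n}$ times the product of the moduli of its gate coefficients. Its contribution to $z_L$ has modulus at most $4/(3d)$ times its weight.

When a gate meets a wall, its weights sum to $5/6$, or to $11/10$ for the symplectic gate. Between two such events on bond 1, there must be one on bond 2. Put $\varrho=\sqrt{11/12}$, and normalize the weights at each gate to probabilities. We obtain, from any configuration and even if some gates are deleted,

$$
\text{total weight of continuations in which gates meet at least }N\text{ walls}\le2\varrho^N.\tag{E2}
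$$

Let $R_L$ be the total weight of the histories whose last configuration has a wall. Histories ending without a wall contribute the same amount at all later depths, and $z_{L'}\to z_H$ as $L'\to\infty$ by Lemma 1. With Eq. (E2), this gives

$$
|z_L-z_H|\le4R_L/d.\tag{E3}
$$

We will also use the inner product $\langle f,g\rangle=\frac14\sum_Pf(P)g(P)$ on an orthogonal site, extended to products. Two symbols have inner product 1 if they are equal and $1/2$ otherwise. Averaging over an $\mathbb O(4)$ gate is self-adjoint. The initial weights form the vector $u=\bigotimes_x(\mathsf e+\mathsf b+\tilde{\mathsf s})/2$, which satisfies $\langle\sigma,u\rangle=1$ for every configuration $\sigma$.

### 2. Localizing the walls

Group the bonds into consecutive cells of $2L$ bonds, the last possibly shorter. Fix the set of $k\ge1$ cells that contain walls of $\sigma_L$. Let $\Gamma_L$ be the set of qubits touching these cells or the first cell. Outside $\Gamma_L$, the final configuration is a locally constant pattern $\zeta$. We fix it too, in one of at most $3^{k+1}$ ways.

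Let $\Gamma_{m-1}$ consist of $\Gamma_m$ and the qubits of all gates at step $m$ that touch $\Gamma_m$. Each $\Gamma_m$ has at most $k+1$ components and at most $\ell=10kL$ qubits.

Bound the indicator of $\zeta$ by $\prod_{x\notin\Gamma_L}\langle\zeta_x,\sigma_L(x)\rangle$. A gate at step $m$ that does not touch $\Gamma_m$ is orthogonal, and $\zeta$ takes one value on its two qubits. By self-adjointness, summing over its output reproduces the same factor on its input. We delete all these gates, starting from the last step.

The pruned circuit has three properties for $1\le m<L$.

*First, every wall inside $\Gamma_m$ at time $m$ meets a gate at step $m+1$.* Step $m$ leaves no wall on its own bonds inside $\Gamma_m$. The other bonds inside $\Gamma_m$ touch $\Gamma_{m+1}$, so their gates are kept.

*Second, there are at least $k/2$ such walls.* A wall inside $\Gamma_{m+1}$ at time $m+1$ requires a wall on an adjacent bond inside $\Gamma_m$ at time $m$. Final walls in non-adjacent cells are more than $2L$ apart, so they have distinct ancestors.

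*Third, each configuration $\sigma$ on $\Gamma_m$ has weight at most $6^m$ at time $m$.* Here the weight includes the factors $\langle\zeta_x,\sigma_m(x)\rangle$ outside $\Gamma_m$. To see this, bound each symplectic weight by six times the corresponding weight in Eq. (E1). Then bound the indicator of $\sigma$ by inner products as well. With $M_j$ the averaging operator of the resulting orthogonal layer, the weight is at most

$$
6^m\langle\sigma\cup\zeta,M_m\cdots M_1u\rangle=6^m\langle M_1\cdots M_m(\sigma\cup\zeta),u\rangle\le6^m .
$$

The last inequality holds because the coefficients in Eq. (E1) are positive and sum to less than one.

### 3. Summing the histories

The number of configurations on $\Gamma_m$ with at most $\delta\ell$ walls is at most $3^{k+1}e^{h(\delta)\ell}$, where $h(\delta)\to0$ as $\delta\to0$. Fix $\delta>0$ with $e^{10h(\delta)}\le\varrho^{-1/8}$, and then an integer $m_0$ with $\varrho^{\delta m_0}\le1/3$. Assume $L\ge2m_0$.

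Consider first the histories with more than $\delta\ell$ walls inside $\Gamma_m$ at each of the times $m=1,\dots,m_0$. The total initial weight, including the factors outside $\Gamma_0$, is at most $(3/2)^\ell$. By the first property and Eq. (E2), these histories weigh at most

$$
(3/2)^\ell\cdot2\varrho^{\delta\ell m_0}\le2^{1-\ell}.
$$

Every other history has at most $\delta\ell$ walls inside $\Gamma_m$ at some time $1\le m\le m_0$. By the three properties and Eq. (E2), these histories weigh at most

$$
m_0\,6^{m_0}\,3^{k+1}e^{h(\delta)\ell}\cdot2\varrho^{kL/4}\le C\,3^k\varrho^{kL/8}.
$$

There are at most $n^k3^{k+1}$ choices of the cells and of $\zeta$. Hence

$$
R_L\le\sum_{k\ge1}\big(Cne^{-cL}\big)^k .
$$

For $L\ge C\log(n/\varepsilon)$ this is at most $\varepsilon/4$, and Eq. (E3) proves the theorem. ∎
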